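# ON THE THRESHOLD FOR COMPUTING NEARLY OPTIMAL SPARSE TRIANGULAR FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factorization update algorithm seeks triangular matrices $H,U$ with prescribed sparsity patterns and $HA=U$. We study the case where the patterns hold only approximate factors. Let $\rho^*$ be the infimum of $\|I-HAU^{-1}\|_2$ over patterns with at most $d$ levels, where $d$ is large, and suppose that $\rho^*\le\pi\theta/\ln d$ with $\theta$ fixed. For $\theta<\pi/2$, the optimum can be approximated in polynomial time with ratio $\sec\theta+\varepsilon$, up to an arbitrarily small additive tolerance, and the ratio $\sec\theta-\varepsilon$ is NP-hard. For $\theta>\pi/2$, it is NP-hard even to bring the error below $1-\varepsilon$. For incomplete Cholesky factors we prove matching bounds on both sides of the corresponding threshold, which is the condition number $1+\pi^2/\ln d$.

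## §1. Introduction

To solve a large sparse system $F(x)=0$ without refactoring its Jacobian, one may keep a unit lower triangular $H$ and an upper triangular $U$ with $HF'(x)\approx U$, and iterate

$$U(x^{(k+1)}-x^{(k)})=-HF(x^{(k)}).\tag{1.1}$$

Johnson and Austria [2] corrected $H$ and $U$ after each step by a secant update. Bai and Wang [1] analysed a version that confines both factors to prescribed patterns, including its global behaviour for $F(x)=Ax-b$. The method exploits the linearity of $HA=U$ in the factors, and its theory assumes that this equation has a solution within the patterns. That assumption is restrictive: the exact $H$ of a tridiagonal matrix is generally a full triangle. This raises a basic question. If the patterns contain accurate but inexact factors, can accurate factors be found, by an update formula or by any other efficient means?

In this paper, we answer the question in terms of the depth $d$ of the patterns, that is, their number of levels. The errors are measured by

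$$\rho(H,U)=\|I-HAU^{-1}\|,\qquad \rho^*=\inf_{H,U}\rho(H,U),\qquad \kappa^*=\inf_U\kappa(U^{-T}AU^{-1}).\tag{1.2}$$

For affine $F$, $\rho(H,U)$ is the contraction factor of (1.1) in the norm $\|Ux\|$. The last quantity is the optimum of incomplete Cholesky factorization for symmetric positive definite $A$. The table gives the best guarantees possible in polynomial time, for fixed $\theta$ and $d\to\infty$, assuming P $\ne$ NP. They do not depend on the order of $A$. The precise statements are Theorems 3.1, 4.5 and 5.1.

| Assumption | $\theta<\pi/2$ | $\theta>\pi/2$ |
|---|---|---|
| $\rho^*\le\pi\theta/\ln d$ | approximation ratio $\sec\theta+o(1)$ | no fixed error below $1$ |
| $\kappa^*\le1+2\pi\theta/\ln d$ | $\kappa=\sec^2\theta+o(1)$ | $\kappa=\exp(d^{\,1-\pi/(2\theta)+o(1)})$ |

Greenbaum and Rodrigue [3] studied optimal preconditioners with a given pattern. When the preconditioner depends linearly on its parameters, semidefinite programming applies [4, 5]. For factored preconditioners one usually minimizes a Frobenius norm or Kaporin's condition number instead [6, 7, 8]; see [9] for a recent spectral approach. The linearity of the residual in two factors is also used in [7]. The hardness results in [10, 11] concern the choice of an ordering, whereas here only the numerical entries are sought. To our knowledge, neither the threshold nor the optimal guarantees have been determined before.

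Several tools come from earlier work. The sharp growth of triangular truncation is due to Angelos, Cowen and Narayan [12] and Mathias [13]. Logarithmic perturbation bounds for Cholesky factors appear in [14]. Our reduction starts with the standard long-code encoding of label cover; compare its relative for matrix norms in [15].

We now fix the notation. An *instance* consists of a rational $n\times n$ matrix $A$ and two patterns. The set $\mathcal L$ contains the real unit lower triangular matrices supported on the first pattern. The set $\mathcal U$ contains the real upper triangular matrices supported on the second, which includes the diagonal. The infima in (1.2) are over $H\in\mathcal L$ and nonsingular $U\in\mathcal U$.

For $i<j$, draw an arc $i\to j$ if $U_{ij}$ or $H_{ji}$ may be nonzero. For $\kappa^*$, only $\mathcal U$ is used. The *level* of an index is the largest number of vertices on a path ending there, and the *depth* is the largest level. Thus the depth is at most $n$, and a multicolour ordering of the pattern has depth at most its number of colours.

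We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(M)=\|M\|\|M^{-1}\|$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in the instance.

## §2. Preliminaries

In this section $X$ is block lower triangular and $Y$ is nonsingular and block upper triangular, for a partition into $k$ blocks. We denote the block diagonal part of $Y$ by $\hat Y$. We assume $\|XY^{-1}-I\|\le\rho<1$, that is,

$$\|(X-Y)v\|\le\rho\|Yv\|\quad\text{for all }v.\tag{2.1}$$

**Lemma 2.1.** *If $J$ is a union of consecutive blocks, then the principal submatrices $X_J,Y_J$ satisfy* (2.1).

*Proof.* For $v$ supported on $J$, we have $Yv=(p,Y_Jv,0)$ and $Xv=(0,X_Jv,*)$. Hence

$$\|p\|^2+\|(X_J-Y_J)v\|^2\le\rho^2\big(\|p\|^2+\|Y_Jv\|^2\big),\tag{2.2}$$

and the claim follows from $\rho<1$. ∎

**Lemma 2.2** (cf. [12, 13]). *The strictly upper block part of a matrix $M$ with $b\times b$ blocks has norm at most $\tau_b\|M\|$, where $\tau_b=2+(\ln b)/\pi$.*

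*Proof.* Put $\omega_l=(2l-1)\pi/b$. For $0<j<b$ we have $\sum_{l=1}^b\cos j\omega_l=0$ and

$$\cot(\omega/2)\sin j\omega=1+2\sum_{0<h<j}\cos h\omega+\cos j\omega .$$

Therefore $\operatorname{sgn}j=b^{-1}\sum_l\cot(\omega_l/2)\sin j\omega_l$ for $|j|<b$. Multiplying each block $M_{hj}$ by $e^{\pm i(j-h)\omega}$ is a unitary similarity. So $M'=(\operatorname{sgn}(j-h)M_{hj})$ satisfies

$$\|M'\|\le\frac1b\sum_l|\cot(\omega_l/2)|\,\|M\|\le\frac4\pi\sum_{l\le b/2}\frac{\|M\|}{2l-1}\le\frac2\pi(2+\ln b)\|M\|.$$

The strictly upper part is $(M-\hat M+M')/2$. ∎

For nonzero real vectors define

$$\Delta(v,w)=\Big(\ln^2\frac{\|w\|}{\|v\|}+\angle(v,w)^2\Big)^{1/2}.$$

This is a metric, and it is at most $\int\|\dot v\|/\|v\|$ along any path from $v$ to $w$. Taking a segment gives

$$\Delta(v,w)\le-\ln(1-\delta)\qquad\text{if }\|w-v\|\le\delta\|v\|,\ \delta<1.\tag{2.3}$$

The next lemma is the source of the threshold. Applying Lemma 2.2 once to all of $Y$ would lose the constant, so we apply it one scale at a time.

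**Lemma 2.3.** *Let $v\ne0$.*

a) *If $k\le d$ and $\rho\le c/\ln d$ with $c$ fixed, then $\Delta(\hat Yv,Yv)\le\rho(\ln k)/\pi+o(1)$.*

b) *For every $\rho<1$, $\Delta(\hat Yv,Yv)\le\lceil\log_2k\rceil\,\rho/\sqrt{1-\rho^2}$.*

*Proof.* Repeatedly merge consecutive blocks in groups of $b$, the last group possibly being smaller. After $m=\lceil\ln k/\ln b\rceil$ rounds one block remains. Let $\hat Y=Y_0,Y_1,\dots,Y_m=Y$ be the block diagonal parts for these partitions. For a block $J$ of partition $j+1$, put $V=Y_J(Y_j)_J^{-1}$. The matrix $Y_{j+1}Y_j^{-1}$ is the direct sum of these $V$.

a) By Lemma 2.1,

$$(X_J-Y_J)(Y_j)_J^{-1}=(X_JY_J^{-1}-I)V$$

has norm at most $\rho\|V\|$. Its strictly upper part for partition $j$ is $I-V$. Thus $\|V-I\|\le\tau_b\rho\|V\|$. Choose $b=\lceil\exp\sqrt{\ln d}\,\rceil$. Then $\tau_b\rho=o(1)$ and $\|V-I\|\le(1+o(1))\tau_b\rho$. By (2.3) and the triangle inequality,

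$$\Delta(\hat Yv,Yv)\le(1+o(1))\Big(\frac{\ln k}{\ln b}+1\Big)\tau_b\rho=\frac{\rho\ln k}{\pi}+o(1).$$

b) Choose $b=2$. Then $V=I+B$ with $B^2=0$, and (2.2) for the pair $X_J,Y_J$ gives $\|B\|\le\rho/\sqrt{1-\rho^2}$. The path $e^{tB}w$, $0\le t\le1$, shows that $\Delta(w,Vw)\le\|B\|$. The same holds for the direct sum, and we add over the rounds. ∎

If the diagonal blocks of $X$ are identities, Lemma 2.1 and (2.3) also give

$$\|\hat Y^{-1}-I\|\le\rho,\qquad\Delta(v,\hat Yv)\le-\ln(1-\rho).\tag{2.4}$$

**Lemma 2.4.** *If $\Delta(v,Yv)\le\theta<\pi/2$ for all $v\neq0$, then $Y^TY+I\preceq\sec\theta\,(Y+Y^T)$.*

*Proof.* Let $\|v\|=1$, $\|Yv\|=e^x$ and $\varphi=\angle(v,Yv)$. The claim is $\cosh x\le\sec\theta\cos\varphi$. It follows from

$$\ln\cosh x\le\frac{x^2}2\le\frac{\theta^2-\varphi^2}2\le\int_\varphi^\theta\tan t\,dt.\qquad∎$$

## §3. Computation of the Factors below the Threshold

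**Theorem 3.1.** *Fix $0<\theta<\pi/2$ and $\varepsilon>0$. There are $d_0$ and a polynomial-time algorithm with the following property. Given $d\ge d_0$, a rational $\delta\in(0,1)$, and an instance of depth at most $d$ with $\rho^*\le\pi\theta/\ln d$, it returns $H\in\mathcal L$ and $U\in\mathcal U$ with*

$$\rho(H,U)\le(\sec\theta+\varepsilon)\rho^*+\delta.$$

*Proof.* Sort the indices by level and take the levels as blocks. This symmetric permutation does not change $\rho$. The diagonal blocks of every $H\in\mathcal L$ are now identities.

Since $\rho^*<1$, the leading principal minors of some $HAU^{-1}$, and hence those of $A$, are nonzero. So we can compute $A=CR$, where $C$ is block lower triangular with identity diagonal blocks and $R$ is block upper triangular. Put

$$X=HC,\qquad Y=UR^{-1}.$$

These depend affinely on the free entries of $H,U$, and $HAU^{-1}=XY^{-1}$.

Choose $\theta'\in(\theta,\pi/2)$ and rationals $a>\sec\theta'$, $q>1$ with $aq\le\sec\theta+\varepsilon$. For $r>0$, consider the convex function

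$$f_r(X,Y)=\lambda_{\max}\big(r^{-2}(X-Y)^T(X-Y)-a(Y+Y^T)+I\big).\tag{3.1}$$

If $f_r(X,Y)\le0$, then $Y+Y^T\succeq I/a$, so $Y$ is nonsingular. Moreover,

$$\|(X-Y)v\|^2\le r^2\big(2a\|v\|\|Yv\|-\|v\|^2\big)\le r^2a^2\|Yv\|^2 .$$

Thus $f_r\le0$ implies $\rho(H,U)\le ar$.

Conversely, let $r>\rho^*$ and take factors with error at most $\min\{r,\rho^*+1/d\}$. For large $d$, Lemma 2.3a and (2.4) give $\Delta(v,Yv)\le\theta'$ for all $v\ne0$. In particular $\|Y\|<5$ and $\|X\|<10$. By (2.1) and Lemma 2.4, the matrix in (3.1) is at most

$$-(a-\sec\theta')(Y+Y^T)\preceq-(a\cos\theta'-1)I.$$

So the minimum of $f_r$ over admissible pairs with $\|X\|,\|Y\|\le20$ is below a fixed negative constant. The ellipsoid method for convex minimization [16] then finds a rational point with $f_r\le0$ in polynomial time. This inequality can be checked exactly.

Do this for $r=q^j\delta/a$, $j=0,1,\dots$, up to the first $r\ge1$, and return the factors for the smallest successful $r$. That value is at most $\max\{q\rho^*,\delta/a\}$, which proves the bound. ∎

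For moderate depths one may use Lemma 2.3b in the same proof. For example, $d\le256$ and $\rho^*\le0.1$ allow $\theta'=0.91$, and give a ratio below $1.7$.

## §4. Sharpness of the Ratio and of the Threshold

We shall construct instances whose good factors contain copies of a complex triangular matrix $W$ and of its conjugate. If an encoded combinatorial problem has no good solution, all factors of bounded condition behave like $\operatorname{Re}W$ on some subspace. We then choose $W$ to rotate vectors through the angle $\theta$.

A *label cover instance* is a bipartite graph on $V_1\cup V_2$, with an alphabet $\Sigma$ and a map $f_{uv}:\Sigma\to\Sigma$ for each edge $uv$, where $u\in V_1$, $v\in V_2$. A labelling $\ell$ satisfies that edge if $f_{uv}(\ell(u))=\ell(v)$. We use the PCP and parallel repetition theorems in the following form.

**Lemma 4.1** ([17, 18, 19]). *For each $\delta>0$ there are $\Sigma,\nu_1,\nu_2$ such that, for instances in which every vertex of $V_i$ has degree $\nu_i$, it is NP-hard to distinguish:*

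(Yes) *some labelling satisfies all edges;*

(No) *every labelling satisfies at most a fraction $\delta$ of the edges.*

Replacing each vertex of $V_1$ by $\nu_2$ copies, we may assume that $\nu_2$ is a perfect square.

A sparsity pattern cannot tie entries in different rows together. We therefore need a hard problem whose rows are chosen independently.

**Lemma 4.2.** *Fix $\eta>0$. Let the input be a nonzero rational orthogonal projector $\Pi$ of order $m$ and rational subspaces $\mathcal V_1,\dots,\mathcal V_m\subset\mathbb R^m$. Let $\mathcal Z$ be the space of matrices whose $j$-th row lies in $\mathcal V_j$ for all $j$. It is NP-hard to distinguish:*

(Yes) *some $Z\in\mathcal Z$ has $Z^T=-Z$ and $Z^2=-\Pi$;*

(No) *$\|\Pi Z\|_F^2\le\eta^2\operatorname{rank}(\Pi)\|Z\|^2$ for all $Z\in\mathcal Z$.*

*This holds even if $\Pi$ and all $Z\in\mathcal Z$ have a common support with $O_\eta(1)$ positions in each row and column.*

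*Proof.* Use Lemma 4.1 with $\delta=\eta^2/2$, and fix an integer $h\ge4\nu_2/\eta^2$. Introduce column indices

$$(u,\xi)\quad\text{and}\quad(v,\xi,l),\qquad u\in V_1,\ v\in V_2,\ \xi\in\{\pm1\}^\Sigma,\ 1\le l\le h.$$

Let $C_u$ consist of the columns belonging to $u$ or to a neighbour of $u$. Its size is an even constant. Let $\nu(c)\in\{1,\nu_2\}$ be the number of sets $C_u$ containing the column $c$. For $c\in C_u$, put $\chi_{uc}=\xi$ if $c=(u,\xi)$, and $\chi_{uc}=\xi\circ f_{uv}$ if $c=(v,\xi,l)$.

The row indices are $(u,\phi)$ with $u\in V_1$ and $\phi\in\{\pm1\}^{C_u}$. Given arbitrary vectors $a_u(\phi)\in\mathbb R^\Sigma$, define

$$\Psi_{(u,\phi),c}=\frac{\phi_c}{\sqrt{2^{|C_u|}\nu(c)}},\qquad B_{(u,\phi),c}=\Psi_{(u,\phi),c}\,\langle a_u(\phi),\chi_{uc}\rangle\qquad(c\in C_u),$$

with all other entries zero. Then $\Psi$ is rational and $\Psi^T\Psi=I$. Let $\Pi_0=\Psi\Psi^T$, and let $\mathcal Z_0$ be the space of all matrices $B\Psi^T$. Its rows range independently over subspaces. Set

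$$\Pi=\Pi_0\oplus\Pi_0,\qquad\mathcal Z=\Big\{\begin{pmatrix}0&Z'\\-Z''&0\end{pmatrix}:Z',Z''\in\mathcal Z_0\Big\}.$$

Indices $(u,\phi)$ and $(u',\phi')$ interact only if $C_u$ meets $C_{u'}$, which gives the support property.

If $\ell$ satisfies all edges, take $a_u(\phi)=e_{\ell(u)}$. Then $\langle a_u(\phi),\chi_{uc}\rangle$ is a sign depending only on $c$. Hence $B\Psi^T=\Psi J\Psi^T$ for a diagonal sign matrix $J$, and $Z'=Z''=\Psi J\Psi^T$ proves (Yes).

In the No case, let $\|B\|\le1$ and $M=\Psi^TB$. It suffices to show that $\|M\|_F^2\le\eta^2\operatorname{rank}\Pi_0$. With $\mathbb E$ denoting the average over $\phi$,

$$M_{cc'}=\frac1{\sqrt{\nu(c)\nu(c')}}\sum_{u:\,c,c'\in C_u}\big\langle\mathbb E[\phi_c\phi_{c'}a_u],\chi_{uc'}\big\rangle .$$

Column $(u,\xi)$ of $B$ has squared norm $\mathbb E\langle a_u,\xi\rangle^2\le1$. Averaging over $\xi$ gives $\mathbb E\|a_u\|^2\le1$. The functions $\phi_c\phi_{c'}$, for unordered pairs $c\ne c'$, are orthonormal. The Cauchy–Schwarz and Bessel inequalities therefore give

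$$\sum_{c\ne c'}M_{cc'}^2\le|\Sigma|\sum_u\ \sum_{c\ne c'\in C_u}\|\mathbb E[\phi_c\phi_{c'}a_u]\|^2\le2|\Sigma||V_1|.$$

Put $\bar a_u=\mathbb Ea_u$. For $c=(u,\xi)$ we have $|M_{cc}|=|\langle\bar a_u,\xi\rangle|\le1$. As $\xi$ is arbitrary, $\|\bar a_u\|_1\le1$. For $c=(v,\xi,l)$ we have $M_{cc}=\langle\beta_v,\xi\rangle$, where

$$\beta_v(\sigma)=\frac1{\nu_2}\sum_{u\sim v}\ \sum_{\tau:\,f_{uv}(\tau)=\sigma}\bar a_u(\tau).$$

Since $\|\beta_v\|_1\le1$, the mean of $M_{cc}^2$ over $\xi$ is $\|\beta_v\|^2\le\|\beta_v\|_\infty$.

Give $v$ a label maximizing $|\beta_v|$. Label $u$ at random, choosing each $\tau$ with probability at least $|\bar a_u(\tau)|$. The expected fraction of satisfied edges is at least the mean of $\|\beta_v\|_\infty$ over $v$, so that mean is at most $\delta$. Consequently

$$\|M\|_F^2\le(2|\Sigma|+2^{|\Sigma|})|V_1|+\delta h2^{|\Sigma|}|V_2|\le\Big(\frac{2\nu_2}h+\delta\Big)\operatorname{rank}\Pi_0 .$$

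Here we used $|V_1|\le\nu_2|V_2|$ and $\operatorname{rank}\Pi_0\ge h2^{|\Sigma|}|V_2|$. ∎

**Lemma 4.3.** *Fix $K\ge1$, $\delta>0$, and a unit upper triangular matrix $W=P+iQ$ of order $N\ge2$, where $P,Q$ are rational and all $Q_{t,t+1}\ne0$. There is a family of instances with the following properties.*

*The matrix is $A=R^TR$ with $R$ unit upper triangular. The indices form $2N-1$ consecutive groups, on each of which $R$ and both patterns are diagonal. Groups $2t-1$ and $2t$ are said to have time $t$. The matrix $A$ and the patterns have a bounded number of entries in each row and column.*

*Write $X=HR^T$, $Y=UR^{-1}$ and $D=\operatorname{diag}Y$. On this family it is NP-hard to distinguish:*

(Yes) *For some $H\in\mathcal L$, $U\in\mathcal U$ we have $\|Y-Y_0\|\le\delta$, where $(X,Y_0)$ is simultaneously unitarily similar to a direct sum of copies of $(1,1)$, $(W^T,W)$ and $(\overline W^T,\overline W)$.*

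(No) *For every $U\in\mathcal U$ with $\kappa(Y)\le K$, there is an $N\times n$ matrix $\Omega$, whose $t$-th row is a unit vector supported at time $t$, such that*

$$\|\Omega D^{-1}Y-P\Omega\|\le\delta.\tag{4.1}$$

*In particular, in the No case such a $U$ can exist only if*

$$\sigma_{\min}(P)\ge1/K-\delta.\tag{4.2}$$

*Proof.* Take an input of Lemma 4.2. The constant $\eta$ and a positive integer $\Lambda$ will be chosen at the end. For $Z_1,\dots,Z_N\in\mathcal Z$ put

$$T_0=I_N\otimes(I-\Pi)+P\otimes\Pi,\qquad T=T_0+\operatorname{diag}(Z_1,\dots,Z_N)(Q\otimes I_m).$$

The matrix $Z_N$ has no effect, since the last row of $Q$ is zero. Call the indices $(t,j)$ of $T$ *main*. Choose a rational orthogonal basis $\{z_{jl}\}$ of each $\mathcal V_j$ with $\|z_{jl}\|\ge1$, and add an *auxiliary* index $(t,j,l)$ for each $t<N$. The main and auxiliary indices of time $t$ form groups $2t-1$ and $2t$.

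Define a unit upper triangular matrix $\Gamma$ as follows. Its main rows are those of $T_0$, extended by zeros. Its row $(t,j,l)$ has $1$ on the diagonal, $\Lambda(e_t^TQ)\otimes z_{jl}^T$ in the main columns, and zeros elsewhere. Let $R=\Gamma^{-1}$.

Form a directed graph from the off-diagonal entries of $\Gamma$ and the arcs $(t,j)\to(t,j,l)$, and let $G$ be its transitive closure. Off the diagonal, allow $H^T$ and the auxiliary rows of $U$ to be supported on $G$. In the main row $(t,j)$ of $U$, allow only the diagonal and the columns $(t,j,l)$.

Every arc leads to a later group. The original graph has bounded degrees and bounded depth, so $G$ has bounded degrees. Since the off-diagonal part of $R$ is supported on $G$, the structural claims follow.

Let $U\in\mathcal U$ be nonsingular, so that $Y=U\Gamma$ and $D=\operatorname{diag}U$. Write the entry of $D^{-1}U$ in position $((t,j),(t,j,l))$ as $x_{tjl}/\Lambda$. The main rows of $D^{-1}Y$, split into main and auxiliary columns, are then

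$$[\,T\quad\Xi\,].$$

Here row $j$ of $Z_t$ is $\sum_lx_{tjl}z_{jl}^T$, and $\Xi$ holds the entries $x_{tjl}/\Lambda$. The rows of $\Xi$ have disjoint supports, so

$$\|\Xi\|\le\Lambda^{-1}\max_{t<N}\|Z_t\|.\tag{4.3}$$

In the Yes case take $D=I$ and all $Z_t=Z$. Let the auxiliary rows of $U$ be those of $R$. With main indices listed first, set

$$Y_0=(T_0+Q\otimes Z)\oplus I,\qquad X=(T_0^T+Q^T\otimes Z)\oplus I.$$

Then $\|Y-Y_0\|\le1/\Lambda$. The off-diagonal part of $X^T=(T_0-Q\otimes Z)\oplus I$ is supported on $G$, so $H=X\Gamma^T\in\mathcal L$. The normal matrix $Z$ vanishes on $\ker\Pi$ and has eigenvalues $\pm i$ on the range of $\Pi$. Diagonalizing it gives the asserted direct sum.

In the No case, suppose $\kappa(Y)\le K$. The entries of $D$ are eigenvalues of $Y$, so the singular values of $D^{-1}Y$ lie in $[1/K,K]$. Hence $\|T\|\le K$. Block $(t,t+1)$ of $T-T_0$ is $Q_{t,t+1}Z_t$, and thus

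$$\|Z_t\|\le K_1:=\frac{K+\|P\|}{\min_t|Q_{t,t+1}|}\qquad(t<N).$$

Averaging the No inequality of Lemma 4.2 over an orthonormal basis of the range of $\Pi$, we find a unit vector $w=\Pi w$ with $\sum_{t<N}\|w^TZ_t\|^2\le N\eta^2K_1^2$. Let $\Omega$ be $I_N\otimes w^T$, extended by zeros. Since $(I_N\otimes w^T)T_0=P\otimes w^T$, (4.3) gives

$$\|\Omega D^{-1}Y-P\Omega\|\le K_1\big(\eta\sqrt N\,\|Q\|+1/\Lambda\big).$$

Choose $\eta$ and $\Lambda$ so that this bound and $1/\Lambda$ are at most $\delta$. Finally, $\Omega\Omega^T=I$, so multiplying (4.1) on the left by unit vectors gives (4.2). ∎

We next construct $W$. The model is the classical function $(1-z)^{-i\alpha}$, whose modulus is nearly constant for small $\alpha$ although its argument is unbounded.

**Lemma 4.4.** *Fix $\theta>0$, $s\in(0,1]$ and $\zeta\in\mathbb C$ with $|\zeta|=\theta$. If $s=1$, put $N=\lfloor d/2\rfloor$. If $s<1$, put $N_0=\lfloor d^s\rfloor$, $k=\lfloor d/(2N_0)\rfloor$ and $N=kN_0$. For large $d$ there is a matrix $W=P+iQ$ of order $N$, as in Lemma 4.3, with the following properties.*

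a) *$\|W^TW^{-1}-I\|\le(\pi\theta+o(1))/\ln d$. If $s=1$, also $\|W^{\pm1}\|\le1+(\pi\theta/2+o(1))/\ln d$.*

b) *For $y=N^{-1/2}(1,\dots,1)^T$,*

$$y^TP=\mu_1y^T+o(1),\qquad\mu_1=\operatorname{Re}e^{i\theta s+\zeta(1-s)}.$$

*If $s<1$ and $\hat P$ is the block diagonal part of $P$ with blocks of order $N_0$, then $y^T\hat P=\mu_0y^T+o(1)$, where $\mu_0=\cos\theta s$.*

c) *If $s=1$ and $\theta>\pi/2$, then $\sigma_{\min}(P)\le\exp(-\frac13d^{\,1-\pi/(2\theta)})$.*

*Proof.* Write $L=\ln d$, and define on the closed unit disc

$$\lambda_t(z)=-\operatorname{Log}\big(1-(1-d^{-t})z\big),\qquad g=\exp\frac{i\theta\lambda_s+\zeta(\lambda_1-\lambda_s)}L .$$

Let $W=g(S)$, where $S$ is the upper shift of order $N$. It is unit upper triangular because $g(0)=1$. We prove the estimates for this $W$, with strict inequality in c). A sufficiently small perturbation then makes $P,Q$ rational and all $Q_{t,t+1}$ nonzero.

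a) Let $z=e^{i\omega}$. The derivative of $-\arg(1-rz)$ in $r$ is $\sin\omega/|1-rz|^2$. Hence $\operatorname{Im}\lambda_t(z)$ is monotone in $t$ and vanishes at $t=0$. It follows that

$$|\operatorname{Im}\lambda_s|+|\operatorname{Im}(\lambda_1-\lambda_s)|=|\operatorname{Im}\lambda_1|\le\pi/2.$$

Since $\lambda_t(\bar z)=\overline{\lambda_t(z)}$, we get $|g(\bar z)/g(z)-1|\le e^{\pi\theta/L}-1$. By Parseval's identity, the doubly infinite Toeplitz matrices with symbols $g(\bar z)$ and $g(z)$ satisfy (2.1) with this constant. They are lower and upper triangular, respectively. The proof of Lemma 2.1 applies unchanged and transfers the bound to their sections $W^T,W$. If $s=1$, then $|\ln|g||\le\pi\theta/(2L)$, which bounds $W^{\pm1}=g^{\pm1}(S)$.

b) On the unit circle, $|1-(1-d^{-t})z|$ is within a factor $2$ of $\max\{d^{-t},|1-z|\}$. Therefore

$$\lambda_t(z)=L\min\{t,\sigma(z)\}+O(1),\qquad\sigma(z)=\max\{0,-L^{-1}\ln|1-z|\}.$$

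In particular $g$ is bounded uniformly in $d$. For any complex $c$,

$$\|y^T(W-cI)\|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|g(e^{i\omega})-c|^2\,\frac{\sin^2(N\omega/2)}{N\sin^2(\omega/2)}\,d\omega.$$

The Fejér kernel has mass $O(1/L)$ outside $1/(NL)\le|\omega|\le L/N$. Inside this range $\sigma=1+o(1)$, so $g=e^{i\theta s+\zeta(1-s)}+o(1)$. Taking real parts gives the first assertion. For order $N_0$ the same argument has $\sigma=s+o(1)$, and gives the second.

c) Here $P=p(S)$ with $p=\cos(\theta\lambda_1/L)$, and $|p|\le2$ on the disc for large $d$. The function $p$ vanishes at

$$z_0=\frac{1-d^{-\pi/(2\theta)}}{1-d^{-1}}=1-(1+o(1))d^{-\pi/(2\theta)}.$$

The semi-infinite upper triangular Toeplitz matrix of $p$ annihilates $(1,z_0,z_0^2,\dots)^T$. If $v$ consists of the first $N$ entries, then $\|Pv\|$ is at most twice the norm of the remaining entries. Thus

$$\frac{\|Pv\|}{\|v\|}\le\frac{2z_0^N}{\sqrt{1-z_0^{2N}}}=\exp\Big(-\big(\tfrac12+o(1)\big)d^{\,1-\pi/(2\theta)}\Big).\qquad∎$$

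We can now show that Theorem 3.1 is optimal in both its ratio and its range.

**Theorem 4.5.** *Fix $\theta>0$ and a sufficiently small $\varepsilon>0$. For every sufficiently large fixed $d$, it is NP-hard, among instances of depth at most $d$, to distinguish $\rho^*\le\pi\theta/\ln d$ from*

a) *$\rho^*\ge(\sec\theta-\varepsilon)\,\pi\theta/\ln d$, if $\theta<\pi/2$;*

b) *$\rho^*\ge1-\varepsilon$, if $\theta>\pi/2$.*

*This holds even if $A$ is symmetric positive definite, and $A$ and the patterns have $O_{\theta,\varepsilon,d}(1)$ entries in each row and column.*

*Proof.* We use Lemma 4.4 with a parameter $\theta_1<\theta$, and then Lemma 4.3. The depth is at most $2N-1\le d$, and $HAU^{-1}=XY^{-1}$. The constant $\delta$ is chosen last, as small as we please in terms of $d$, $W$ and $K$. By Lemma 4.4a, Yes instances have $\rho^*\le\pi\theta/\ln d$ for large $d$. It remains to treat No instances. For the partition into groups, $X$ has identity diagonal blocks and the block diagonal part of $Y$ is $D$.

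a) Take $s<1$ and $\zeta=\theta_1e^{-i\theta_1s}$. Then $\mu_1=\mu_0+\theta_1(1-s)+O((1-s)^2)$, so $\ln(\mu_1/\mu_0)/(1-s)\to\theta_1\sec\theta_1$ as $s\to1$. Fix $\theta_1$ and $s$ such that

$$\frac{\ln(\mu_1/\mu_0)}{1-s}>\theta(\sec\theta-\varepsilon/2).\tag{4.4}$$

Consider factors with error $\rho\le\pi\theta\sec\theta/\ln d$; for other factors there is nothing to prove. By (2.4) and Lemma 2.3a,

$$D=I+o(1),\qquad\|Y^{\pm1}\|\le e^{\theta\sec\theta}+o(1).$$

So (4.1) applies with $K=e^{2\theta\sec\theta}+1$.

Now partition the indices into $k$ blocks of $N_0$ consecutive times, and let $\hat Y$ refer to this partition. Passing to block diagonal parts does not increase the norm. Hence (4.1) also holds for $\hat Y,\hat P$, and $\|\hat Y^{-1}\|\le\|Y^{-1}\|$. By Lemma 4.4b, the unit vector $v=\Omega^Ty$ satisfies

$$v^TY=\mu_1v^T+o(1),\qquad v^T\hat Y=\mu_0v^T+o(1).$$

Therefore $v^TY\hat Y^{-1}=(\mu_1/\mu_0)v^T+o(1)$. Applying Lemma 2.3a to this partition, we obtain

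$$\ln\frac{\mu_1}{\mu_0}\le\ln\|Y\hat Y^{-1}\|+o(1)\le\frac{\rho(1-s)\ln d}\pi+o(1).$$

With (4.4), this gives $\rho\ge(\sec\theta-\varepsilon)\pi\theta/\ln d$ for large $d$.

b) Take $s=1$ and $\theta_1\in(\pi/2,\theta)$. If some factors had error at most $1-\varepsilon$, then (2.4) and Lemma 2.3b would give

$$\kappa(Y)\le K:=\varepsilon^{-2}\exp\big(2\varepsilon^{-1/2}\lceil\log_2d\rceil\big).$$

For $\delta\le1/(2K)$, (4.2) would imply $\sigma_{\min}(P)\ge1/(2K)$. But $K$ grows polynomially in $d$, so this contradicts Lemma 4.4c. ∎

A rational upper bound on $\rho(H,U)$ can be checked in polynomial time. Thus, for fixed $\theta>\pi/2$ and large $d$, no update rule can guarantee factors with error below $1-\varepsilon$ after polynomial work, unless P $=$ NP. This remains true if it is given the whole Jacobian.

In our construction $\mathcal L$ is closed under inversion, because $G$ is transitive. So Theorem 4.5 also holds for the usual incomplete LU error $\|I-L^{-1}AU^{-1}\|$.

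## §5. Analysis for Incomplete Cholesky Factors

For one symmetric factor, we can also determine the exponent of the loss above the threshold.

**Theorem 5.1.** *Fix $\theta>0$ and a sufficiently small $\varepsilon>0$, and let $d$ be sufficiently large. Consider symmetric positive definite instances of depth at most $d$, and the condition*

$$\kappa^*\le1+2\pi\theta/\ln d.\tag{5.1}$$

a) *Let $\theta<\pi/2$. Under* (5.1), *one can find in polynomial time $U\in\mathcal U$ with $\kappa(U^{-T}AU^{-1})\le\sec^2\theta+\varepsilon$. It is NP-hard to distinguish* (5.1) *from $\kappa^*\ge\sec^2\theta-\varepsilon$.*

b) *Let $\theta>\pi/2$ and $\gamma=1-\pi/(2\theta)$. Under* (5.1), *one can find in polynomial time $U\in\mathcal U$ with $\kappa(U^{-T}AU^{-1})\le\exp(d^{\gamma+\varepsilon})$. It is NP-hard to distinguish* (5.1) *from $\kappa^*\ge\exp(d^{\gamma-\varepsilon})$.*

*The hardness holds for each such fixed $d$, with the sparsity stated in Theorem 4.5.*

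*Proof.* We begin with the algorithms. Sort the indices by level, take the levels as blocks, and compute a block factorization

$$A=R^TBR.$$

Here $B$ is block diagonal, and $R$ is block upper triangular with diagonal blocks that are positive diagonal matrices. By a rational diagonal scaling we arrange that $|B_{ii}-1|\le1/d$. With $Y=UR^{-1}$,

$$U^{-T}AU^{-1}=Y^{-T}BY^{-1}.$$

Take a factor whose condition number is at most $\kappa^*+1/d$. After changing signs of rows and scaling by a number, its diagonal is positive and

$$\rho:=\|Y^{-T}BY^{-1}-I\|\le(\pi\theta+o(1))/\ln d.$$

Apply Lemma 2.1 with $X=Y^{-T}B$. It gives $\|\hat Y^{-1}B\hat Y^{-1}-I\|\le\rho$, where $\hat Y$ is positive and diagonal. The diagonal entries show that $\hat Y=I+o(1)$, and then $B=I+o(1)$. Hence all singular values of this $Y$ are $1+o(1)$. Moreover, for every nonsingular $U\in\mathcal U$,

$$\kappa(U^{-T}AU^{-1})\le(1+o(1))\,\kappa(UR^{-1})^2.\tag{5.2}$$

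In case a), Lemma 2.3a gives $\angle(v,Yv)\le\theta+o(1)$. So the semidefinite program

$$\max\{\mu:\ Y\in\mathcal UR^{-1},\ \|Y\|\le1,\ Y+Y^T\succeq2\mu I\}\tag{5.3}$$

has value at least $\cos\theta-o(1)$. Solve it to accuracy $1/d$ by the ellipsoid method. The solution has $\kappa(Y)\le1/\mu$, and (5.2) gives the claim.

In case b), merge consecutive levels into $q=O(d^{\gamma+\varepsilon/2})$ blocks of at most $d^{1-\gamma-\varepsilon/2}$ levels each. Let $\tilde Y$ be the corresponding block diagonal part. For the nearly optimal factor above, $\|\tilde Y^{\pm1}\|\le1+o(1)$. By Lemmas 2.1 and 2.3a, each of its blocks turns vectors through at most $\pi/2-\theta\varepsilon/2+o(1)$.

Replace the last constraint of (5.3) by $\tilde Y+\tilde Y^T\succeq2\mu I$. The value is then at least $\sin(\theta\varepsilon/2)-o(1)$. For a feasible point with $\mu>0$, we have $\|\tilde Y^{-1}\|\le1/\mu$. The matrix $\tilde Y^{-1}(Y-\tilde Y)$ has norm at most $2/\mu$, and its $q$-th power vanishes. Thus

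$$\|Y^{-1}\|\le\mu^{-1}\sum_{j<q}(2/\mu)^j\le(2/\mu)^q.$$

For a nearly optimal $\mu$, (5.2) gives the bound $\exp(d^{\gamma+\varepsilon})$.

For hardness, use Lemmas 4.3 and 4.4 with $s=1$ and $\theta_1<\theta$ close to $\theta$. On those instances $\kappa(U^{-T}AU^{-1})=\kappa(Y)^2$. In the Yes case, for small enough $\delta$, this is at most $1+(2\pi\theta_1+o(1))/\ln d$. So (5.1) holds.

For a), put $K=(\sec^2\theta-\varepsilon)^{1/2}$ and choose $\theta_1$ with $\cos\theta_1<1/K$. Lemma 4.4b gives $\sigma_{\min}(P)\le\cos\theta_1+o(1)$. For b), put $K=\exp(d^{\gamma-\varepsilon})$, choose $\theta_1>\pi/2$ with $1-\pi/(2\theta_1)>\gamma-\varepsilon$, and use Lemma 4.4c. In both cases (4.2) fails for large $d$ and small $\delta$. Hence every factor of a No instance has $\kappa(Y)>K$. ∎

These are worst-case results about finding factors, and they place no restriction on solving $Ax=b$ by other means. The algorithms use a complete factorization and convex programming, so they establish polynomial complexity but are not proposed as fast solvers. The hard matrices have order much larger than their depth. We do not know whether a secant update at the cost of the one in [1] can attain the ratio $\sec\theta$.
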